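# The Cost of Binning in Differentially Private Linear Regression: Sharp Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Binning–aggregation fits a linear model under differential privacy (DP) from noisy per-bin sums, and the same sums yield synthetic data. Asymptotic inference is available for this approach, but it is not known how much precision is lost when the bins are chosen as well as possible. We determine this loss. First, the rows of any $n\times d$ design matrix can be merged into $K$ bins that retain a $(1-o(1))(1-K^{-2/d})$ fraction of the Fisher information in every direction, provided $K/d\to\infty$ and $\log n=K^{o(1)}$. Gaussian designs show that this fraction is optimal when $n\gg Kd$. Second, privacy limits the effective number of bins to $n^{1+o(1)}$, however many are used and however they adapt to the covariates. For standardized covariates and $T$ overlapping binnings with $dT=n^{o(1)}$, the minimax risk under Gaussian DP is asymptotically $\sigma^2d/\{n(1-n^{-2T/d})\}$. In this range, binning–aggregation can match non-private least squares if and only if $d=o(T\log n)$.

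## 1 Introduction

Statistical agencies often publish group totals in place of individual records, and analysts fit regressions to these totals. Lin, Slavković and Bhoomireddy (2025) developed this practice into a DP method called BinAgg. It partitions the covariate space privately and then perturbs the count, covariate sum and response sum of each bin. Summation preserves a linear model, so the bins introduce no approximation bias. The release supports both confidence intervals and synthetic data generation.

Binning does increase variance, because variation within a bin is discarded. Lin et al. argue informally that the increase can be small, and they leave larger dimensions open. This raises two questions. How much information can $K$ bins retain when the design is arbitrary and every contrast of the coefficients matters? And can a private method remove the loss by using more bins, or better ones?

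Both answers involve the function
$$g(h)=1-e^{-2h/d}\asymp\min\{1,h/d\}.$$
Under mild conditions, the best $K$ bins retain the fraction $g(\log K)$ for the worst design, and the best private binning retains the fraction $g(\log n)$.

**Main Contributions.** (1) We find the worst-case efficiency of $K$ bins over all design matrices, with the sharp constant when $K/d\to\infty$ and the correct order already for $K\ge(1+a)d$, $a>0$; see Theorem 1. For example, when $d^2\le n\le e^{\sqrt d}$, there are always $2d$ bins that inflate every variance by only $O(d/\log d)$, and this order is optimal. (2) We prove a finite-sample lower bound for every analysis of a private binned release, including analyses of its synthetic data. The bound does not depend on the number or shape of the bins; see Theorem 2. (3) We attain this bound asymptotically with data-independent bins; see Algorithm 1 and Theorem 3.

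### 1.1 Related Work

The efficiency of grouped regression was studied by Prais and Aitchison (1954) and Cramer (1964). For general designs, the guarantees we know are of order $K/n$. They come from random groups (Agarwal et al., 2024) or from keeping $K$ individual rows (Avron and Boutsidis, 2013). Theorem 1 adds a term of order $\min\{1,\log K/d\}$, which dominates once $n\ge Kd$, and shows that no further gain in order is possible.

The closest line of work concerns covariance loss. For data in the unit ball, $K$ bins can preserve the second-moment matrix up to Frobenius error $O(1/\sqrt{\log K})$ (Jain, Sah and Sawhney, 2022; see also Boedihardjo, Strohmer and Vershynin, 2021, 2023). For isotropic data the entire matrix has Frobenius norm at most $d^{-1/2}$, so these bounds are informative only when $K$ is exponential in $d$. Our guarantee is multiplicative and starts at $K$ linear in $d$.

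The function $1-g$ is the Gaussian distortion–rate function. Gaussian sources are known to be least favorable for total squared error at a fixed rate per coordinate (Sakrison, 1968; Lapidoth, 1997). Gandikota et al. (2019) give unbiased randomized quantizers with total variance $O(d/\log K)$ once $K$ is a sufficiently large power of $d$. These results do not control the worst direction of an actual partition of a given matrix. For that we use a shifted log-determinant, inspired by the barrier method of Batson, Spielman and Srivastava (2012) and by exchange arguments in experimental design (Madan et al., 2019; Lau and Zhou, 2020). Our matching example is a routine Gaussian computation, similar to one in Cohen et al. (2015).

Lower bounds for estimation from compressed data appear in Zhang and Berger (1988), Hadar et al. (2019), and Barnes, Han and Özgür (2020). We follow their general strategy, but they assume a bit budget, and a private binning has none. The new step is to derive a budget of about $\log n$ nats per record from the privacy constraint. Unrestricted private regression needs a sample size only nearly linear in $d$ for Gaussian covariates (Brown et al., 2024). Theorem 2 shows that a single binning needs a nearly quadratic one.

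## 2 Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $\succeq$ is the positive semidefinite order. By concavity, $g(ah)\ge a\,g(h)$ for $0\le a\le1$.

### 2.1 Differential Privacy

Two datasets are neighbors if one has a single extra record. An algorithm is $\mu$-Gaussian DP ($\mu$-GDP) if its outputs on neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

**Proposition 2.1** (Dong, Roth and Su, 2022).

(i) Adding $\mathcal N(0,\Delta^2\mu^{-2}I)$ noise to a statistic of Euclidean sensitivity $\Delta$ is $\mu$-GDP. Under adaptive composition, squared privacy parameters add.

(ii) Suppose a $\mu$-GDP algorithm is run on two datasets that differ by adding or removing $k$ records. The Rényi divergence of order $\alpha\ge1$ between the outputs is at most $\alpha k^2\mu^2/2$. The case $\alpha=1$ is the Kullback–Leibler (KL) divergence.

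### 2.2 Three Classical Inequalities

**Proposition 2.2.**

(i) (Dasgupta and Gupta, 2003, Lemma 2.2.) Let $G\sim\mathcal N(0,I_m)$, and let $P$ be an orthogonal projection of rank $pm$. For $0<p<\lambda<1$,
$$\mathbb P\big(|PG|^2\ge\lambda|G|^2\big)\le\Big(\frac\lambda p\Big)^{pm/2}\Big(\frac{1-\lambda}{1-p}\Big)^{(1-p)m/2}.$$

(ii) (Gaussian distortion–rate bound; Cover and Thomas, 2006.) If $G\sim\mathcal N(0,I_m)$ and the mutual information $I(G;V)$ is at most $h$, then $\mathbb E|\mathbb E[G\mid V]|^2\le m(1-e^{-2h/m})$.

(iii) (Van Trees inequality with a squared-cosine prior; Gill and Levit, 1995.) Suppose the Fisher information matrix of a regular model has trace at most $\bar{\mathcal I}$ on $[-a,a]^d$. Then every estimator has maximal mean squared error on this cube at least $d^2/(\bar{\mathcal I}+\pi^2d/a^2)$.

## 3 Methodology

### 3.1 Efficiency of an Aggregated Linear Model

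Let $y=X\beta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ and $X$ has rows $x_1,\dots,x_n\in\mathbb R^d$. For a family $\mathcal P$ of disjoint nonempty sets of rows, called bins, put
$$J(\mathcal P)=\sum_{A\in\mathcal P}\frac{s_As_A^\top}{|A|},\qquad s_A=\sum_{i\in A}x_i.$$
This is the matrix $S^\top WS$ of Lin et al. Weighted least squares on the bin sums has covariance $\sigma^2J(\mathcal P)^{-1}$. Hence $J(\mathcal P)\succeq\lambda X^\top X$ means that no contrast has its variance inflated by more than $1/\lambda$.

**Definition 1** (Worst-case efficiency). Let $\operatorname{eff}(n,d,K)$ be the largest $\lambda$ such that every $n\times d$ matrix $X$ of rank $d$ has a partition $\mathcal P$ of its rows into at most $K$ bins with $J(\mathcal P)\succeq\lambda X^\top X$.

This quantity isolates the loss from aggregation, before any privacy constraint is imposed. When the rows are distinct, every partition of them comes from a partition of the covariate space.

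### 3.2 DP Binning–Aggregation Releases

To allow randomized bin assignments, we give record $i$ an independent uniform key $u_i\in[0,1]$ and write $\chi_i=(x_i,u_i)$.

**Definition 2** ($T$-fold release). Fix budgets with $\mu_0^2+\mu_1^2+\dots+\mu_T^2\le\mu^2$. A $T$-fold release has two parts.

1. A $\mu_0$-GDP algorithm applied to $(\chi_i)_{i\le n}$ publishes an arbitrary output $Z$. This output specifies finite partitions $\Pi_1,\dots,\Pi_T$ of $\mathbb R^d\times[0,1]$ and a function $\psi_B:\mathbb R\to[-1,1]$ for each bin $B$.
2. For each $j$ and each $B\in\Pi_j$, the release includes, with independent noises,
$$\tilde t_B=\sum_{i:\chi_i\in B}\psi_B(y_i)+\mathcal N(0,\mu_j^{-2}).$$

Every such release is $\mu$-GDP by Proposition 2.1.

**Remark on BinAgg.** The method of Lin et al. is a release with $T=1$. Its $Z$ consists of the PrivTree bins, noisy counts and noisy covariate sums. Its $\psi_B$ clips and rescales the response, and is zero on discarded bins. Its Gaussian synthetic records can be sampled from their noisy bin totals, so they are a post-processing of the release. Here $\mu$ denotes the actual total budget. With the coordinate-wise calibration in their Algorithm 2, the covariate sums cost up to $\sqrt d\,\mu_s$, since one record can move all $d$ coordinates.

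**Statistical Model.** Fix $\kappa\ge4$. For the private problem, the covariates are i.i.d. from an unknown law, independently of the errors, and
$$\mathbb E\,xx^\top=I_d,\qquad\mathbb E\exp\{|x|^2/(\kappa d)\}\le2,\qquad|\beta|\le\sigma.\tag{1}$$
The standard Gaussian law is allowed. Let $\mathfrak R(n,d,T)$ be the infimum, over $T$-fold releases and estimators based on them, of the maximal value of $\mathbb E|\hat\beta-\beta|^2$ under (1). Tuning parameters may depend on $n$ and $\sigma$.

### 3.3 A Binning Algorithm

Our algorithm uses bins as instruments, an idea that goes back to Wald (1940). The bins come from matching pursuit (Mallat and Zhang, 1993) with a fresh random dictionary at each step, as in the codes of Venkataramanan, Sarkar and Tatikonda (2014). Each binning describes the part of $x$ that the earlier binnings missed. We rescale so that $\sigma=1$.

> **Algorithm 1: DP Regression with Successive Binnings**
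>
> **Input:** data $(X,y)$, number of binnings $T$, budget $\mu$. Set $\Lambda=\lceil dT\log n\rceil$, $N=\lfloor n/\Lambda^{19}\rfloor$ and $\nu=\Lambda\sqrt{2T}/\mu$.
>
> 1. For $m\le\Lambda^{10}$ and $j\le T$, draw and publish a dictionary $\mathcal C_{mj}$ of $N$ independent uniform unit vectors.
> 2. Replace $x_i$ by $0$ if $|x_i|>\Lambda$. Clip $y_i$ to $[-\Lambda,\Lambda]$.
> 3. For each record, use its key to choose $m$ uniformly, and set $r_0=x$. For $j=1,\dots,T$:
>    - Choose $\omega_j\in\mathcal C_{mj}$ to maximize $|\langle r_{j-1},\omega\rangle|$, breaking ties by index.
>    - Set $\alpha_j=\langle r_{j-1},\omega_j\rangle$ and $r_j=r_{j-1}-\alpha_j\omega_j$.
>    - Use the key to round $\alpha_j$, independently and without bias, to an adjacent point $\hat\alpha_j$ of $\Lambda^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$.
>    - Place the record in the bin $B$ of $\Pi_j$ labeled $(m,\omega_j,\hat\alpha_j)$. The instrument of this bin is $b_B=\hat\alpha_j\omega_j$.
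> 4. For every label of every $\Pi_j$, occupied or not, publish the covariate sum $\tilde s_B$ and response sum $\tilde t_B$, with $\mathcal N(0,\nu^2)$ noise in each coordinate.
>
> **Output:** the projection onto the unit ball of $\big(\sum_Bb_B\tilde s_B^\top\big)^{-1}\sum_Bb_B\tilde t_B$, where the sums run over all $T$ binnings. Output $0$ if the matrix is singular.

## 4 Theoretical Results

We first treat aggregation alone and then add privacy. The proofs are in the Appendix.

### 4.1 Efficiency Guarantees

**Theorem 1** (Efficiency of $K$ bins). Let $\max\{d,2\}\le K\le n$.

(i) We always have $\operatorname{eff}(n,d,K)\le\big(\sqrt{K/n}+\sqrt{1-K^{-2/d}}\big)^2$.

(ii) Along any sequence with $K/d\to\infty$ and $\log n=K^{o(1)}$,
$$\operatorname{eff}(n,d,K)\ge(1-o(1))\,(1-K^{-2/d}).$$

(iii) For every $a>0$ there are $c_a,K_a>0$ such that, whenever $K\ge\max\{(1+a)d,\log^2n,K_a\}$,
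$$\operatorname{eff}(n,d,K)\ge c_a\big(K/n+1-K^{-2/d}\big).$$

Parts (i) and (iii) match up to a constant. Parts (i) and (ii) give $\operatorname{eff}(n,d,K)\sim1-K^{-2/d}$ when $K/n$ is negligible in comparison, for instance when $n\gg Kd$. No assumption is made on leverage or conditioning. Fewer than $d$ bins cannot identify $\beta$, so the threshold $(1+a)d$ is nearly minimal.

**Remark on Sample Size.** Some restriction on $\log n$ is necessary. Take $d=1$, with $4^j$ rows equal to $2^{-j}$ for each $j=1,\dots,L$. Then $X^\top X=L\asymp\log n$. A bin of size $c$ has sum at most $\sum_j\min\{c,4^j\}2^{-j}\le4\sqrt c$, so the efficiency is at most $16K/L$.

### 4.2 Minimax Risk under Privacy

**Theorem 2** (Lower bound for any number of bins). Put
$$\rho=T\Big[\big(\sqrt{\log(en)}+\sqrt2\,\mu\big)^2+\log2\Big]+\frac{\mu^2}2.$$
For standard Gaussian covariates, every estimator based on any $T$-fold release satisfies
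$$\sup_{|\beta|\le\sigma}\mathbb E|\hat\beta-\beta|^2\ge\frac{\sigma^2d}{n\min\{1,\;1-e^{-2\rho/d}+1/d\}+\pi^2d}.$$

For fixed $\mu$ we have $\rho\sim T\log n$. Since $g(\rho)\le2\rho/d$, a risk of $o(\sigma^2)$ requires $nT\log n\gg d^2$.

Very small bins fail for two reasons. A private partition can rarely put two records into a bin of probability far below $1/n$. A record that is alone in its bin is hard to locate, because empty bins also report noise.

**Theorem 3** (Minimax risk). Fix $\mu$ and $\kappa$, and let $n\to\infty$ with $dT\le n^{1/40}$. Algorithm 1 is a $\mu$-GDP $T$-fold release. Uniformly under (1), its risk is at most
$$(1+o(1))\frac{\sigma^2d}{n(1-N^{-2T/d})}.$$
Consequently, if $dT=n^{o(1)}$, then
$$\mathfrak R(n,d,T)\sim\frac{\sigma^2d}{n\,(1-n^{-2T/d})}.\tag{2}$$
Throughout the range $dT\le n^{1/40}$, the two sides of (2) agree within a factor $2+o(1)$.

Non-private least squares has risk asymptotic to $\sigma^2d/n$ for Gaussian covariates in this range. The optimal relative efficiency in (2) is therefore $1-n^{-2T/d}$. For one binning and $d\sim a\log n$, it tends to $1-e^{-2/a}$, whatever the fixed privacy budget. Full efficiency is recovered exactly when $T\gg d/\log n$.

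## 5 Numerical Illustration

The table evaluates the efficiency formula at five dataset sizes used by Lin et al. These are values of an asymptotic expression. They are not experimental results or finite-sample bounds for those datasets.

| $(n,d)$ | $1-n^{-2/d}$ | Least $T$ with $1-n^{-2T/d}\ge0.95$ |
|---|---|---|
| (182, 4) | 0.93 | 2 |
| (4177, 10) | 0.81 | 2 |
| (5875, 21) | 0.56 | 4 |
| (19735, 27) | 0.52 | 5 |
| (21263, 81) | 0.22 | 13 |

The values are consistent with their recommendation of BinAgg for small and moderate dimensions. In higher dimensions, they suggest adding binnings instead of refining a single one.

## 6 Discussion

With well-chosen bins, the worst-case cost of dimension is a variance factor of order $d/\log K$. Privacy prevents this factor from being removed by refinement, while overlapping binnings can remove it.

Several limitations remain. Theorem 1 is an existence result, and it leaves open the case $K=(1+o(1))d$. Theorem 3 assumes standardized covariates. Its tuning exponents were chosen to simplify the proof and are too conservative for practical use. Finally, Definition 2 follows BinAgg in forming bins from covariates alone. Bins that depend on responses, or on residuals from an earlier private fit, are outside the scope of Theorem 2.

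## Appendix

### A. Spherical Caps

We use the following form of a standard estimate.

**Lemma 1.** There is an absolute constant $c_0>0$ such that, for $\omega$ uniform on the unit sphere of $\mathbb R^d$, any unit vector $u$ and any $h\ge1$,
$$\mathbb P\big(\langle\omega,u\rangle\ge\sqrt{g(h)}\big)\ge c_0\,e^{-h}/\sqrt h.$$

*Proof.* For $d=1$ the probability is $1/2$. For $d\ge2$, the variable $\langle\omega,u\rangle^2$ is $\mathrm{Beta}(\frac12,\frac{d-1}2)$. Thus $g^{-1}(\langle\omega,u\rangle^2)$ has density
$$\frac{2\,g(t)^{-1/2}\,e^{-t(d-1)/d}}{d\,\mathrm B(\frac12,\frac{d-1}2)}\ge c\,t^{-1/2}e^{-t},$$
where we used $g(t)\le2t/d$ and $\mathrm B(\frac12,\frac{d-1}2)=O(d^{-1/2})$. Integrate over $[h,h+1]$ and use the symmetry of $\langle\omega,u\rangle$. ∎

### B. Proof of Theorem 1

**Proof of part (i).** Write $p=K/n=\sin^2\phi$ and $K^{-1/d}=\cos\phi'$, with $\phi,\phi'\in(0,\pi/2]$. The claimed bound is $(\sin\phi+\sin\phi')^2$. It is at least $1$ if $\phi+\phi'\ge\pi/2$, so assume otherwise and put $\lambda=\sin^2(\phi+\phi')$.

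Let $X$ have independent standard Gaussian entries. Refinement increases $J$, so it suffices to consider partitions with exactly $K$ bins. There are at most $K^n/2$ of them. For each, $J(\mathcal P)=X^\top PX$ for a projection $P$ of rank $K$. Proposition 2.2(i) with $m=nd$, followed by the weighted arithmetic–geometric mean inequality, gives
$$\mathbb P\big(\operatorname{tr}J(\mathcal P)\ge\lambda\operatorname{tr}X^\top X\big)\le\Big(\sqrt{p\lambda}+\sqrt{(1-p)(1-\lambda)}\Big)^{nd}=(\cos\phi')^{nd}=K^{-n}.$$
By a union bound, some $X$ of rank $d$ has no partition with $J(\mathcal P)\succeq\lambda X^\top X$. Finally, $\lambda\le(\sin\phi+\sin\phi')^2$. ∎

**A variational problem.** For the lower bounds, change coordinates so that $X^\top X=I$. We allow a family $\mathcal P$ to leave a set $R$ of rows unassigned, and write $\Sigma_R=\sum_{i\in R}x_ix_i^\top$. Unassigned rows will be credited with a fraction $\vartheta$ of their information. We show that this credit forces a large smallest eigenvalue, and then that it can be withdrawn at little cost.

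Fix $\delta,\ell_0>0$. For $0\le\vartheta<1$, $D>0$ and real $\ell\le\ell_0$, define
$$M=J(\mathcal P)+\vartheta\Sigma_R-\ell I,\qquad F_{\vartheta,D}(\mathcal P,\ell)=\log\det M+D\ell-|\mathcal P|\log(1+\delta).$$
Set $F_{\vartheta,D}=-\infty$ unless $M\succ0$. There are finitely many families, and $F_{\vartheta,D}\to-\infty$ as $\ell\to-\infty$ or as $M$ becomes singular. So the maximum $\Phi(\vartheta,D)$ is finite and attained.

At a maximizer, let $z_i=M^{-1/2}x_i$, let $m_A$ be the mean of the $z_i$ over a bin $A$, and let $\tau=\operatorname{tr}M^{-1}=\sum_i|z_i|^2$. Optimality in $\ell$ gives $\tau\le D$, with equality if $\ell<\ell_0$. The identity $\operatorname{tr}(M^{-1}M)=d$ reads
$$\sum_{A\in\mathcal P}|A|\,|m_A|^2+\vartheta\sum_{i\in R}|z_i|^2=d+\ell\tau.\tag{3}$$

**Lemma 2.** Every maximizer has the following properties.

(a) If $\vartheta=0$, then $|\mathcal P|\le(1+1/\delta)(d+\ell_0D)$.

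(b) $\ell\ge\min\{\ell_0,\ \vartheta/(1+\delta)-d/D\}$.

(c) $|z_i|^2\le\delta/(1-\vartheta)$ for every $i\in R$.

(d) Suppose $q>1$, $\delta=(q-1)^2/(5q)$, $h\ge1$ and $\vartheta\le\theta:=g(h)/q^2$. Then, with $C_q$ depending only on $q$,
$$\theta\sum_{i\in R}|z_i|^2\le C_q\sqrt h\,e^h\log n.$$

*Proof.* We modify $\mathcal P$ with $\ell$ fixed, working in the $z$-coordinates, where $M$ becomes $I$.

(a) Deleting a bin $A$ multiplies the determinant by $1-|A||m_A|^2$ and saves the penalty $\log(1+\delta)$. Optimality therefore forces $|A||m_A|^2\ge\delta/(1+\delta)$. Sum over the bins and apply (3).

(b) Let $i$ belong to a bin $A$ of size $c\ge2$. Write $z=z_i$, $m=m_A$ and $r=z-m$. Splitting $i$ off as a singleton adds $\frac c{c-1}rr^\top$ to the matrix and costs one penalty. Hence $|r|^2\le\delta$.

Moving $i$ to $R$ instead leaves the penalty unchanged. It produces a matrix that dominates
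$$H=I+rr^\top-(1-\vartheta)zz^\top.$$
The matrix $H$ has at most one nonpositive eigenvalue. If $\det H>1$, it would be positive definite and the move would increase $F_{\vartheta,D}$. Therefore
$$1\ge\det H=1+|r|^2-(1-\vartheta)|z|^2-(1-\vartheta)\big(|r|^2|z|^2-\langle r,z\rangle^2\big).$$
Since $z=m+r$, the last bracket equals $|r|^2|m|^2-\langle r,m\rangle^2$, which is at most $\delta|m|^2$. Thus
$$|r|^2\le(1-\vartheta)|z|^2+\delta|m|^2.$$
This also holds for singleton bins, where $r=0$. Sum over $i\in A$ and use $\sum_A|z_i-m_A|^2=\sum_A|z_i|^2-|A||m_A|^2$ to get
$$\vartheta\sum_{i\in A}|z_i|^2\le(1+\delta)|A||m_A|^2.$$
With (3), this gives $\vartheta\tau\le(1+\delta)(d+\ell\tau)$. If $\ell<\ell_0$, then $\tau=D$ and the claim follows.

(c) Making $i\in R$ a singleton bin multiplies the determinant by $1+(1-\vartheta)|z_i|^2$. This factor cannot exceed $1+\delta$.

(d) Give row $i\in R$ the weight $w_i=\theta|z_i|^2$, and let $w_0=(q-1)/(3q)$. Since $\vartheta\le\theta<1/q$, part (c) gives $w_i\le\delta/(q-1)<w_0$. Rows of weight at most $1/n$ have total weight at most $1$. Divide the other rows of $R$ into at most $\lceil\log n/(2\log q)\rceil$ shells, so that within a shell the norms $|z_i|$ differ by a factor of at most $q$.

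Fix a shell and a unit vector $\omega$. Call the rows of the shell with $\langle z_i,\omega\rangle\ge\sqrt{g(h)}\,|z_i|$ a cap. We claim that every cap has weight less than $w_0$.

Otherwise, adding its rows one at a time gives a subset $A$ of weight $w\in[w_0,2w_0]$. The vector $v=|A|^{-1/2}\sum_Az_i$ satisfies
$$|v|^2\ge\frac{g(h)}{|A|}\Big(\sum_A|z_i|\Big)^2\ge\frac{g(h)}q\sum_A|z_i|^2=qw.$$
Making $A$ a new bin changes $I$ into $I-Y+vv^\top$, where $Y=\vartheta\sum_Az_iz_i^\top$ has trace at most $w<1$. This matrix is positive definite, and its determinant is
$$\det(I-Y)\big(1+v^\top(I-Y)^{-1}v\big)\ge(1-w)(1+qw)\ge1+\frac{2(q-1)^2}{9q}>1+\delta.$$
The middle inequality holds by concavity in $w$, with equality at $w_0$ and $2w_0$. This contradicts optimality and proves the claim.

Now average over uniform $\omega$. By Lemma 1, each shell has weight at most $\sqrt h\,e^h/c_0$. Summing over the shells proves (d). ∎

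**Lemma 3** (Withdrawing the credit). Let $0<\theta<1$ and $D>0$. Suppose that $\theta\sum_R|z_i|^2\le E$ at every maximizer of $F_{\vartheta,2D}$, for all $\vartheta\in[0,\theta]$. Then the rows have a partition into at most $1+(1+1/\delta)(d+2\ell_0D)$ bins with
$$J\succeq\Big(\min\Big\{\ell_0,\ \frac\theta{1+\delta}-\frac dD\Big\}-\frac ED\Big)I.$$

*Proof.* The function $\Phi(\cdot,2D)$ is nondecreasing. It is also $2D$-Lipschitz: since $\Sigma_R\preceq I$, lowering $\vartheta$ and $\ell$ by the same amount does not decrease $M$.

At an interior point of differentiability, fix a maximizer $(\mathcal P,\ell)$. The smooth function $\vartheta\mapsto F_{\vartheta,2D}(\mathcal P,\ell)$ touches $\Phi(\cdot,2D)$ from below there. The derivative of $\Phi(\cdot,2D)$ is thus $\operatorname{tr}(M^{-1}\Sigma_R)\le E/\theta$. Integration gives
$$\Phi(0,2D)\ge\Phi(\theta,2D)-E.$$

Let $(\mathcal P_1,\ell_1)$ maximize $F_{\theta,D}$, and let $(\mathcal P_2,\ell_2)$ maximize $F_{0,2D}$. Using these pairs as competitors yields
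$$\Phi(\theta,2D)\ge\Phi(\theta,D)+D\ell_1,\qquad\Phi(\theta,D)\ge F_{0,D}(\mathcal P_2,\ell_2)=\Phi(0,2D)-D\ell_2.$$
Adding the three inequalities gives $\ell_2\ge\ell_1-E/D$.

Now $J(\mathcal P_2)\succ\ell_2I$. Lemma 2(b) bounds $\ell_1$ from below, and Lemma 2(a) bounds $|\mathcal P_2|$. Put any unassigned rows into one further bin, which can only increase $J$. ∎

**Proof of part (ii).** Fix $q>1$ and take
$$\delta=\frac{(q-1)^2}{5q},\qquad h=\frac{\log K}q,\qquad\ell_0=\theta=\frac{g(h)}{q^2},\qquad D=\frac{\delta K}{4(1+\delta)\theta}.$$
By Lemma 2(d), we may use $E=C_q\sqrt h\,K^{1/q}\log n=o(K)$. Lemma 3 gives at most $1+(1+1/\delta)d+K/2$ bins, which is eventually at most $K$. Since $(d+E)/D=o(\theta)$, the efficiency is at least
$$(1-o(1))\frac\theta{1+\delta}\ge(1-o(1))\frac{g(\log K)}{q^3(1+\delta)}.$$
Let $q\downarrow1$. ∎

**Proof of part (iii).** Choose $q$ so large that $\delta=(q-1)^2/(5q)$ satisfies $\delta\ge1$ and $1+1/\delta\le\sqrt{1+a}$. Put $\eta=(1-(1+a)^{-1/2})/8$. For a given $\theta$, take $D=2(1+\delta)K/\theta$ and $\ell_0=\eta K/D$.

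Lemma 3 then uses at most $1+(1-8\eta)K+4\eta K$ bins, which is at most $K$ for large $K$. Also $\theta/(1+\delta)-d/D\ge K/D\ge\ell_0$. So whenever $E\le\eta K/2$, the efficiency is at least $\eta\theta/\{4(1+\delta)\}$. Two choices of $\theta$ meet this condition.

- Take $h=\frac14\log K$ and $\theta=g(h)/q^2\ge g(\log K)/(4q^2)$. Lemma 2(d) gives $E\le C_qK^{3/4}\sqrt{\log K}$, which is at most $\eta K/2$ for large $K$.
- Take $\theta=\eta K/(4\delta n)\le1/2$. Lemma 2(c) gives $E\le2n\theta\delta=\eta K/2$.

The better of the two partitions proves the claim. ∎

### C. Proof of Theorem 2

The response sums depend jointly on the responses and the bin labels. The next lemma separates these two sources of information. Write $\chi=(\chi_1,\dots,\chi_n)$.

**Lemma 4** (Simulation). For every $T$-fold release with i.i.d. covariates, there is a random variable $V$, generated from $\chi$ and independent randomness, such that $I(\chi;V)\le n\rho$ and the release can be simulated from $(V,y)$ without knowing $\beta$.

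*Proof.* **Construction.** Given $\chi$ and $Z$, construct $V_j=(L,o,\zeta)$ independently for each partition $\Pi_j$, as follows. Set $L_i=0$ if record $i$ is alone in its bin, and otherwise let $L_i$ be its bin. For each bin $B$, independently:

- If $B$ holds exactly one record, let $o_B$ be the index of that record and draw $\zeta_B\sim\mathcal N(1,\mu_j^{-2})$.
- Otherwise, draw $o_B$ uniformly from $\{1,\dots,n\}$ and independently draw $\zeta_B\sim\mathcal N(0,\mu_j^{-2})$.

Let $V=(Z,V_1,\dots,V_T)$. With fresh noises $\zeta'_B\sim\mathcal N(0,\mu_j^{-2})$, form
$$\sum_{i:L_i=B}\psi_B(y_i)+\psi_B(y_{o_B})\,\zeta_B+\sqrt{1-\psi_B(y_{o_B})^2}\;\zeta'_B.$$
Given $\chi$, $y$, $Z$ and all the indices $o_B$, these variables are independent Gaussians with means $\sum_{\chi_i\in B}\psi_B(y_i)$ and variances $\mu_j^{-2}$. They therefore have exactly the conditional law of the $\tilde t_B$.

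**Information.** The contribution of $Z$ is bounded in the usual way (cf. Bun and Steinke, 2016). Use independence of the records, and compare $Z$ with the output obtained after removing record $i$. Proposition 2.1(ii) gives
$$I(\chi;Z)\le\sum_iI(\chi_i;Z\mid\chi_{-i})\le n\mu_0^2/2.$$

Let $p(B)$ be the probability that a fresh keyed covariate falls in $B$. Given $Z$, define a reference law $\mathbb Q_j$ for $V_j$ with independent components. Under $\mathbb Q_j$, each $o_B$ is uniform and each $\zeta_B$ is $\mathcal N(0,\mu_j^{-2})$. Each $L_i$ equals $0$ with probability $1/2$ and equals $B$ with probability $p(B)/2$. Then
$$\mathrm{KL}(\mathbb P_{V_j\mid\chi,Z}\,\|\,\mathbb Q_j)\le\sum_i\big(\log2+\mu_j^2/2+H_i\big),$$
where $H_i=\log n$ if record $i$ is alone in its bin, and $H_i=\log(1/p(L_i))$ otherwise. Empty bins contribute nothing to this divergence.

The product of the $\mathbb Q_j$ depends only on $Z$. Hence $I(\chi;V_1,\dots,V_T\mid Z)$ is at most the sum of the expected divergences. It remains to show that
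$$\mathbb EH_i\le\big(\sqrt{\log(en)}+\sqrt2\,\mu\big)^2.\tag{4}$$

**Collisions.** Let $h\ge\log n$. If $H_i>h$, then for some $l\ne i$ the records $i$ and $l$ share a bin with $p(B)<e^{-h}$. Let $Z'$ be the output computed without these two records. It is independent of $(\chi_i,\chi_l)$, so for its partition the event has probability
$$\mathbb E\sum_Bp(B)^2\,\mathbf 1\{p(B)<e^{-h}\}\le e^{-h}.$$
For $\alpha>1$, the order-$\alpha$ Rényi divergence of $(\chi,Z)$ from $(\chi,Z')$ is at most $2\alpha\mu^2$, by Proposition 2.1(ii). Hölder's inequality and a union bound over $l$ give
$$\mathbb P(H_i>h)\le n\exp\Big\{-\frac{\alpha-1}\alpha\,(h-2\alpha\mu^2)\Big\}.$$
The right side equals $1$ at $h_0=2\alpha\mu^2+\frac\alpha{\alpha-1}\log n$. Integrating the tail beyond $h_0$ gives
$$\mathbb EH_i\le2\alpha\mu^2+\frac\alpha{\alpha-1}\log(en).$$
The choice $\alpha=1+\sqrt{\log(en)}/(\sqrt2\,\mu)$ proves (4). ∎

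**Proof of Theorem 2.** By Lemma 4, it suffices to bound the risk when $(V,y)$ is observed. The law of $V$ does not depend on $\beta$. Given $V$, the vector $y$ has the smooth density $\mathbb E[\varphi_\sigma(y-X\beta)\mid V]$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2I_n)$ density. The score is $\sigma^{-2}\mathbb E[X^\top\varepsilon\mid V,y]$. By Jensen's inequality, the Fisher information satisfies $\operatorname{tr}\mathcal I(\beta)\le nd/\sigma^2$.

For $d\ge2$, fix $\beta$ and choose a unit vector $b$ whose span contains $\beta$. In an orthonormal basis beginning with $b$, write $X=(Xb,X_\perp)$. The pair $(V,y)$ is a function of $(V,Xb,\varepsilon)$, and $\varepsilon$ is independent of $(X,V)$. With $\widehat X_\perp=\mathbb E[X_\perp\mid V,Xb]$, Jensen's inequality gives
$$\operatorname{tr}\mathcal I(\beta)\le\sigma^{-4}\,\mathbb E\big|\mathbb E[X^\top\varepsilon\mid V,Xb,\varepsilon]\big|^2=\sigma^{-2}\big(n+\mathbb E\|\widehat X_\perp\|_F^2\big).$$

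Since $X_\perp$ is independent of $Xb$,
$$I(X_\perp;V,Xb)=I(X_\perp;V\mid Xb)\le I(\chi;V)\le n\rho.$$
Proposition 2.2(ii) now yields
$$\mathbb E\|\widehat X_\perp\|_F^2\le n(d-1)\big(1-e^{-2\rho/(d-1)}\big)\le nd\,g(\rho),$$
because $m(1-e^{-2\rho/m})$ increases with $m$. Hence, for every $d$ and $\beta$,
$$\operatorname{tr}\mathcal I(\beta)\le\frac{nd}{\sigma^2}\min\{1,\ g(\rho)+1/d\}.$$
Apply Proposition 2.2(iii) with $a=\sigma/\sqrt d$. ∎

### D. Proof of Theorem 3

Take $\sigma=1$. Since $dT\le n^{1/40}$, we have $N\ge\sqrt n$ and $\Lambda^{10}\le n$ for large $n$.

**Privacy.** In each binning, the array of covariate sums and the array of response sums each have Euclidean sensitivity at most $\Lambda$. After the response sums are divided by $\Lambda$, Algorithm 1 fits Definition 2 with $\mu_0=\mu/\sqrt2$ and $\mu_j=\mu/\sqrt{2T}$.

**Moments of the instrument.** For a unit vector $u$ and a random dictionary $\mathcal C$, put
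$$\gamma=\mathbb E\max_{\omega\in\mathcal C}\langle u,\omega\rangle^2,\qquad\lambda=1-(1-\gamma)^T.$$
Then $\lambda\ge\gamma\ge1/d$. The $j$th dictionary is independent of $r_{j-1}$, and its law is orthogonally invariant. Conditionally on $x$ and the earlier steps, we therefore have $\mathbb E\alpha_j^2=\gamma|r_{j-1}|^2$ and $\mathbb E\alpha_j\omega_j=\gamma r_{j-1}$. Since $|r_j|^2=|r_{j-1}|^2-\alpha_j^2$, induction gives
$$\mathbb E[r_T\mid x]=(1-\lambda)x,\qquad\mathbb E[|r_T|^2\mid x]=(1-\lambda)|x|^2,$$
where $x$ is the truncated covariate. Expanding the square gives $\mathbb E[|x-r_T|^2\mid x]=\lambda|x|^2$.

The total instrument $a=\sum_j\hat\alpha_j\omega_j$ of a record equals $x-r_T$ plus independent centered rounding errors. Thus
$$\mathbb E[a\mid x]=\lambda x,\qquad\mathbb E|a|^2\le\lambda d+T/\Lambda^2=(1+o(1))\lambda d.\tag{5}$$

Apply Lemma 1 with $h=\log N-\log\log N$ to the $N$ dictionary vectors. This gives
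$$\gamma\ge\big(1-e^{-c_0\sqrt{\log N}}\big)g(h)\ge(1-o(1))\,g(\log N).$$
The map $t\mapsto1-(1-t)^T$ is increasing and concave on $[0,1]$, and vanishes at $0$. Therefore
$$\lambda\ge(1-o(1))(1-N^{-2T/d}).\tag{6}$$

**Size of the privacy noise.** There are at most $3\Lambda^{13}N$ bins in total. Also $|b_B|\le\Lambda$ and $\nu^2\le2\Lambda^3/\mu^2$. Hence
$$\nu^2\sum_B|b_B|^2\le6\Lambda^{18}N/\mu^2=o(n).\tag{7}$$

**The estimating matrix.** By (1) and the Gaussian tail bound, Step 2 changes any record with probability at most $ne^{-c\log^2n}$, for some $c>0$ and large $n$. The same tail bound and (5) give $\|\mathbb E\,ax^\top-\lambda I\|=o(\lambda)$ in operator norm.

Write $\xi^s_B$ and $\xi^t_B$ for the noises in Step 4, and set
$$\widehat H=\frac1n\sum_Bb_B\tilde s_B^\top=\frac1n\sum_ia_ix_i^\top+\frac1n\sum_Bb_B(\xi^s_B)^\top.$$
The entries of $a_ix_i^\top$ are bounded by $\Lambda^3$. Given the dictionaries, the first term is an average of $n$ i.i.d. matrices. Its conditional mean is in turn an average of $\Lambda^{10}$ i.i.d. matrices, one for each value of $m$.

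Apply Hoeffding's inequality entrywise to both averages, at level $\Lambda^{-2}\log n$. Except with probability $4d^2e^{-(\log^2n)/2}$, the first term is within $2d\Lambda^{-2}\log n\le2/\Lambda$ of $\mathbb E\,ax^\top$ in operator norm.

By (7), the entries of the second term are conditionally Gaussian with variance at most $1/n$ for large $n$. Except with probability $2d^2e^{-(\log^2n)/2}$, its norm is at most $d\log n/\sqrt n\le1/\Lambda$.

Since $1/\Lambda\le\lambda/\log n$, there is an event $\mathcal G$ of probability $1-o(1/n)$ on which no record is changed and $\|\widehat H-\lambda I\|=o(\lambda)$.

**Risk.** On $\mathcal G$, the error before projection is $\widehat H^{-1}Q$, where
$$Q=\frac1n\sum_ia_i\varepsilon_i+\frac1n\sum_Bb_B\big(\xi^t_B-\beta^\top\xi^s_B\big).$$
The regression errors and privacy noises are centered, and are independent of each other and of the instruments. By (5), (7) and $\lambda d\ge1$,
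$$\mathbb E|Q|^2\le\frac{\mathbb E|a|^2}n+o(1/n)\le(1+o(1))\frac{\lambda d}n.$$
Projection cannot increase the error, and the squared error off $\mathcal G$ is at most $4$. Therefore $\mathbb E|\hat\beta-\beta|^2\le(1+o(1))\,d/(n\lambda)$. With (6), this is the stated upper bound.

**Comparison with the lower bound.** By concavity,
$$g(T\log N)\ge\frac{\log N}{\log n}\,g(T\log n).$$
The ratio $\log N/\log n$ is at least $1/2$, and it tends to $1$ if $dT=n^{o(1)}$.

In Theorem 2 we have $\rho\sim T\log n$, so $g(\rho)\sim g(T\log n)$. Moreover, $\min\{1,g(\rho)+1/d\}\sim g(\rho)$. Indeed, $g(\rho)\to1$ when $d\le\sqrt\rho$, and $d\,g(\rho)\to\infty$ otherwise. Finally, $d=o(n\,g(\rho))$ because $d^2=o(n)$. The lower bound is thus $(1-o(1))\,d/\{n\,g(T\log n)\}$, which completes the proof. ∎
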